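# The Price of Bias in Prediction-Powered Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many labels are needed to minimize a convex risk when a biased predictor and unlimited unlabeled data are available. Let $b$ and $\sigma^2$ bound the mean and variance of the difference between true and predicted gradients. For estimating a mean, only $\sigma$ matters. For optimization to accuracy $\varepsilon$ on a domain of diameter $D$, the answer depends on the label set. With unrestricted labels, the label complexity is $\Theta((\sigma^2+b^2)D^2/\varepsilon^2)$ for every $\sigma>0$, so bias costs as much as variance. With binary labels it is $\Theta(1+\sigma^2D^2/\varepsilon^2)$, whatever the bias, dimension or smoothness. With $k$ possible labels, the cost of arbitrary bias is governed by $\log\log k$. Our bounds match up to a factor polynomial in $\log\log k$, and up to constants when $\sigma$ is small. The lower bound holds for all estimators and embeds a secret-sharing scheme in smooth, strongly convex losses.

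**Keywords:** Prediction-Powered Inference, Stochastic Convex Optimization, Label Complexity, Control Variates, Minimax Lower Bounds

## 1 Introduction

Labels are often the most expensive input to a learning problem. A pathologist's reading or a human preference judgment costs far more than a pre-trained model's output on the same example. Training on those outputs alone is cheap, but it inherits the model's systematic errors.

Prediction-Powered Inference (PPI) (Angelopoulos et al., 2023a) removes these errors with a few true labels. To estimate a mean, it averages the predictions and adds the labeled average of the *rectifier*, the difference between truth and prediction. With enough unlabeled data the error is $\sigma/\sqrt n$, where $\sigma^2$ is the variance of the rectifier. The mean of the rectifier, which is the predictor's bias, costs nothing.

Ao et al. (2026) identified this correction with the control variate of SVRG (Johnson and Zhang, 2013) and used it for optimization. Their strongly convex bound assumes a calibrated, hence unbiased, predictor. Their general convex bound retains an error floor. Other analyses allow bias but draw fresh labels at every iteration, so they pay for iterations in labels. Is bias free in convex optimization, as it is for means?

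The difficulty is that the bias is now an unknown function of the parameter. One label estimates this function to accuracy $\sigma$ at any fixed parameter, but there is no such guarantee at a parameter computed from that label. The usual stability arguments do not help, because the rectified loss is a difference of convex functions.

Write $V=\sigma^2D^2/\varepsilon^2$ and $B=b^2D^2/\varepsilon^2$. We prove three results.

1. **In general, bias costs as much as variance.** The label complexity is $\Theta(V+B)$ for every $\sigma>0$. The lower bound holds with smooth, strongly convex losses, noiseless labels and a known covariate distribution.

2. **For classification, bias is free.** With $k$ classes, a double-loop algorithm uses $O(V+\log k)$ labels. This is optimal for binary labels, the setting of Ao et al. (2026). The bound has no optimization term and no error floor.

3. **The transition is doubly logarithmic.** A second algorithm needs only $O(\log\log k)$ labels when $V$ is small. In that regime we determine the label complexity up to a universal constant.

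**Table 1.** Labels needed for excess risk $\varepsilon$, given unlimited unlabeled data. Here $\Lambda=\max\{2,\ln\ln k\}$.

| Method | Setting | Labels |
|---|---|---|
| Accelerated SGD (Lan, 2012) on rectified gradients | $\lambda$-smooth risk | $O(V+\sqrt{\lambda D^2/\varepsilon})$ |
| ProxyProx (Woodworth et al., 2023) | $\delta$-Lipschitz bias | $O(V+\delta D^2/\varepsilon)$ |
| **This paper** | binary labels | $\Theta(1+V)$ |
| **This paper** | $k$ labels, $V\le\Lambda^{-3}$ | $\Theta(1+\min\{B,\Lambda/\ln(1/V)\})$ |
| **This paper** | unrestricted labels | $\Theta(V+B)$ |

## 2 Related Work

**Prediction-Powered Inference.** For fixed-dimensional M-estimation, the rectifier's variance at the optimum governs the asymptotic error (Angelopoulos et al., 2023b; Lee and Kim, 2026). Shoham et al. (2025) analyze prediction-powered training under the uniform variance bound that we use. Frankel et al. (2026) trade bias against variance in the gradient estimate, and Sfyraki and Wang (2026) tune the correction online. These three training analyses concern smooth nonconvex risks and use new labels at each step.

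**Optimization with a Proxy.** Woodworth et al. (2023) replace the smoothness of the risk by that of its difference from a proxy. This removes the optimization term for least squares and logistic regression, where the difference is linear, but not for general convex losses. Gupta and Li (2026) switch among biased oracles of different costs. Our $O(V+B)$ upper bound is a simple variant of optimistic gradient methods (Rakhlin and Sridharan, 2013) with an inner loop as in gradient sliding (Lan, 2016). What is new is its optimality and its improvement for finite label sets.

**Reusing Samples.** For convex sample losses, regularized empirical risk minimization can use far fewer samples than first-order methods use iterations. Foster et al. (2019) prove this for finding stationary points and ask whether convexity of the samples is needed. Theorem 5.6 below shows that it is needed in the analogous constrained excess-risk problem. The lower bounds of Amir et al. (2021) and Livni (2024) concern gradient descent, while ours covers every estimator. Cryptographic constructions were used to limit sample reuse by Hardt and Ullman (2014), in a model where an adversary chooses the queries.

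**Techniques.** Algorithm 1 uses weighted majority (Littlestone and Warmuth, 1994) and a robust center (Nemirovski and Yudin, 1983; Hsu and Sabato, 2016). Algorithm 2 draws on data-dependent priors and comparisons of noisy trajectories (Ambroladze et al., 2006; Negrea et al., 2019), and on random exponential tilts (Eldan, 2013). The lower bound combines the chain function of Nemirovski and Yudin (1983), the secret-sharing schemes of Ito et al. (1987) and Shamir (1979), and the sensitivity argument for bounded-width formulas (see Boppana, 1997).

## 3 Problem Formulation

Let $\Theta\subset\mathbb R^d$ be compact and convex, with diameter at most $D$. For $Z=(X,Y)\sim P$ with $Y\in\mathcal Y$, we minimize
$$L(\theta)=\mathbb E[\ell_\theta(X,Y)],\qquad L_\star=\min_\Theta L=L(\theta_\star).$$
A fixed predictor $F$ defines an auxiliary loss $g_\theta(X,F(X))$, for example $g=\ell$. Its expectation is $L^g(\theta)$. The rectifier is
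$$r_\theta(x,y)=\nabla\ell_\theta(x,y)-\nabla g_\theta(x,F(x)),$$
so that $\nabla L=\nabla L^g+\mathbb E\,r_\theta(Z)$.

**Assumption 3.1.** The losses $\ell_\theta$ and $g_\theta$ are convex and continuously differentiable in $\theta$. Their gradients on $\Theta$ are bounded by some finite $G$. For every $\theta\in\Theta$,
$$\|\mathbb E\,r_\theta(Z)\|\le b,\qquad \mathbb E\|r_\theta(Z)-\mathbb E\,r_\theta(Z)\|^2\le\sigma^2 .$$

Neither $G$ nor $d$ enters our label bounds. All maps are taken to be measurable.

The learner knows $\Theta,\ell,g,F,\sigma,b$ and the covariate law $P_X$. Knowing $P_X$ models unlimited unlabeled data. The learner receives $n$ independent labeled examples and may reuse them freely. It *succeeds* if, for every law of $Y$ given $X$ that satisfies Assumption 3.1, it returns $\hat\theta\in\Theta$ with
$$\Pr\big(L(\hat\theta)-L_\star\le\varepsilon\big)\ge 2/3 .$$

The *label complexity* $n_k$ is the least positive $n$ for which every problem with $|\mathcal Y|\le k$ has a successful learner. We write $n_\infty$ when $\mathcal Y$ is unrestricted.

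If $B\le1$, minimizing $L^g$ succeeds without labels, so we assume $B\ge9$. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

## 4 Algorithms

### 4.1 Epochs with a Learned Rectifier

Algorithm 1 keeps the two loops of SVRG, but its inner loop uses no labels. It guesses the bias from a soft predictor $q_s(y\mid x)$. At the end of the epoch, one label tests the guess along the whole trajectory and a second label corrects it.

Call $c$ a *consensus* of a bounded random vector if $\|c-w\|\le5\rho$ whenever the closed ball of radius $\rho$ around $w$ has probability at least $2/3$. The center of a smallest such ball is a consensus, since any two such balls intersect.

Let $Q_s$ be the law of $(X,Y')$ with $X\sim P_X$ and $Y'\sim q_s(\cdot\mid X)$. For the trajectory $\theta_1,\dots,\theta_m$ of epoch $s$, write $\|f\|_s^2=\frac1m\sum_i\|f_{\theta_i}\|^2$. Let $\Pi$ denote projection onto $\Theta$.

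**Algorithm 1 (Consensus Epochs).** Start from any $a_1\in\Theta$ and the uniform predictor $q_1$. For $s=1,\dots,S$:

1. Set $\theta_1=a_s$. For $i=1,\dots,m$, let $c_i$ be a consensus of $r_{\theta_i}$ under $Q_s$, and set
$$\theta_{i+1}=\Pi\big(\theta_i-\tau[\nabla L^g(\theta_i)+c_i+(\theta_i-a_s)/\eta]\big).$$
2. Draw fresh labeled examples $Z',Z$. Let $A_s=\{(x,y):\|r(x,y)-r(Z')\|_s\le40\sigma\}$.
3. If $Q_s(A_s)\ge7/8$, *accept*. Keep the predictor, record $\bar\theta_s=\frac1m\sum_i\theta_i$, and set
$$a_{s+1}=\Pi\Big(\bar\theta_s-\frac\eta m\sum_i\big(r_{\theta_i}(Z)-c_i\big)\Big).$$
4. Otherwise, *reject*. Set $a_{s+1}=a_s$. Obtain $q_{s+1}$ by halving $q_s(y\mid x)$ outside $A_s$ and renormalizing for each $x$.

Output the average of the recorded points, or $a_1$ if there are none.

**Intuition: why is the guess usually right?** The rectifiers of true examples lie close together, however large their common mean is. If the guess is far from that mean, a constant fraction of the predictor's mass must lie far from it too. One label exposes this mass at all covariates at once. The cross-entropy then drops by a constant, and it starts at no more than $\ln k$.

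### 4.2 Prior Refinement for Large Label Sets

Algorithm 2 maintains a distribution on $\Theta$. Given a distribution $\pi$, a vector field $v$ and parameters $\beta,\nu,m$, consider the process with $w_0=0$ and
$$\theta_i=\frac{\int\theta\,e^{\langle w_{i-1},\theta\rangle}\pi(d\theta)}{\int e^{\langle w_{i-1},\theta\rangle}\pi(d\theta)},\qquad w_i=w_{i-1}-\frac\beta m v(\theta_i)+\sqrt{\frac\nu m}\,\xi_i, \tag{1}$$
where the $\xi_i$ are independent standard Gaussian vectors. Let $\mathcal R(\pi,v)$ be the law of $\frac1m\sum_{i=1}^m\theta_i$ over this noise.

**Algorithm 2 (Prior Refinement).**

1. Let $\pi_0$ be the output law of Algorithm 1, tuned for accuracy $\varepsilon/10$ and run with uniformly random labels. This uses no true labels.
2. For $j=1,\dots,J$, draw $n_1$ fresh labeled examples $Z_1,\dots,Z_{n_1}$ and set
$$\hat v_j(\theta)=\nabla L^g(\theta)+\frac1{n_1}\sum_l r_\theta(Z_l),\qquad \pi_j=\mathcal R(\pi_{j-1},\hat v_j).$$
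3. Output a draw from $\pi_J$.

Each stage reuses its labels throughout (1), and most of its trajectories may go wrong. We only need the stage to bring $\pi_j$ closer, in relative entropy, to a distribution of good solutions. Appendices A and B give all parameter values.

## 5 Theoretical Analysis

### 5.1 The Label Complexity

**Theorem 5.1 (The Price of Bias).** *Let $\sigma>0$ and $B\ge9$. Then*
$$n_\infty\asymp V+B. \tag{2}$$
*For $2\le k<\infty$ and $\Lambda=\max\{2,\ln\ln k\}$,*
$$c\left[V+\min\Big\{B,\frac{\Lambda}{\ln(\Lambda+1/V)}\Big\}\right]\le n_k\le C\min\big\{V+B,\ V+\ln k,\ \Lambda+V\Lambda^3\big\}. \tag{3}$$
*Moreover, $n_2\asymp1+V$, and $n_k\asymp V$ when $V\ge\ln k$. When $V\le\Lambda^{-3}$,*
$$n_k\asymp1+\min\Big\{B,\frac{\Lambda}{\ln(1/V)}\Big\}. \tag{4}$$

**Remark 5.2 (Zero Variance).** If $\sigma=0$, one label almost surely determines $\nabla L$ on all of $\Theta$. By (2), any positive variance raises the worst-case cost to order $B$. Equation (4) shows how large the label set must be for this jump to occur.

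Appendix D derives Theorem 5.1 from the three theorems below.

### 5.2 Upper Bounds

**Theorem 5.3 (Consensus Epochs).** *If $|\mathcal Y|\le k$ and $S\ge1000\ln k$, Algorithm 1 uses $2S$ labels and, with probability at least $0.9$,*
$$L(\hat\theta)-L_\star\le C\sigma D/\sqrt S .$$
*For any label set, the variant that sets $c_i=0$ and always accepts has the same guarantee for all $S\ge1$, with $\sqrt{\sigma^2+b^2}$ in place of $\sigma$.*

**Remark 5.4 (Finite Unlabeled Data).** Algorithm 1 uses $P_X$ only to compute $\nabla L^g$, the consensus and $Q_s(A_s)$. Estimates suffice for all three. The same label bound therefore holds with a number of unlabeled points and gradient evaluations polynomial in $k$, $V$ and $G/\sigma$ (Appendix A).

**Theorem 5.5 (Prior Refinement).** *If $|\mathcal Y|\le k$ and $V\le\ln k$, Algorithm 2 succeeds with $C(\Lambda+V\Lambda^3)$ labels. If $V\le\Lambda^{-3}$, it succeeds with $C(1+\Lambda/\ln(1/V))$ labels.*

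*Proof sketch.* Compare each stage with an ideal stage driven by $\nabla L$. The relative entropy from the ideal law to the actual law involves gradient errors only along ideal trajectories, which do not depend on the stage's labels. It starts at $O(\ln^2k)$ and shrinks geometrically from stage to stage. See Appendix B.

### 5.3 The Lower Bound

**Theorem 5.6 (Hard Instances).** *Let $n\ge1$ and $0<p\le1/100$. There is a problem with $D=2$ and $g=\ell$, and a finite family of deterministic labeling rules, with the following properties.*

1. *Every loss is $\frac15$-strongly convex and $(n/p)^C$-smooth, with gradients bounded by $(n/p)^C$ on $\Theta$.*
2. *The label set satisfies $\ln\ln|\mathcal Y|\le Cn\ln(n/p)$.*
3. *Every rule satisfies Assumption 3.1 with $b=3\sqrt{n+1}$ and $\sigma^2=24p(n+1)$.*
4. *For a uniformly random rule, every learner with $n$ labels has excess risk above $1/2$ with probability at least $0.99$.*

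**Remark 5.7 (Conditioning Costs Labels).** Taking $p=1/(100n)$ gives constant variance and a condition number $\kappa$ polynomial in $n$. So with unrestricted labels and bias, $\kappa^{\Omega(1)}$ labels can be necessary even when $V=O(1)$.

*Proof sketch.* Each covariate carries an identity, and each set of $n$ identities has its own secret. A label reveals the secrets of all sets that exclude its identity. Thus $n$ labels always miss a secret, while a good parameter must encode every one.

The risk is a chain of $n+1$ levels. At a point that encodes one level, the gradient describes the next. A single example computes this gradient by reading the secrets it lacks from the query point. At any fixed point this works for almost all identities, so the rectifier has small variance. A label-independent term makes each loss convex and cancels from the rectifier. See Appendix C.

## 6 Conclusion

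The variance of the rectifier determines the label complexity of convex classification problems. For general label sets, bias is equally costly, and the transition between the two cases takes place on the scale $\log\log k$.

The results have several limitations. The bounds in (3) differ by a factor polynomial in $\log\log k$ at intermediate variances. Both algorithms need to know $\sigma$, and we give no efficient implementation of Algorithm 2. The hard domain is a polytope of very large dimension. Natural next questions are the optimal amount of unlabeled data, the exact exponent in Remark 5.7, and whether (2) holds on Euclidean balls.

## Appendix A. Proof of Theorem 5.3 (Consensus Epochs)

Set $C_0=4+300\cdot40^2$ and
$$\eta=\frac{D}{\sigma\sqrt{C_0S}},\quad G_1=11G+\frac D\eta,\quad m=\Big\lceil\Big(\frac{2\eta SG_1}{D}\Big)^2\Big\rceil,\quad \tau=\frac{D}{G_1\sqrt m}.$$

**1. Few epochs are rejected.** Let $H_s=\mathbb E_P[-\ln q_s(Y\mid X)]$. Then $H_s\ge0$ and $H_1\le\ln k$. In a rejected epoch, $Q_s(A_s^c)\ge1/10$, and the normalizer at $x$ is $1-\frac12Q_s(A_s^c\mid x)$. Since $\ln(1-u)\le-u$,
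$$H_{s+1}-H_s\le P(A_s^c)\ln2-\tfrac12Q_s(A_s^c)\le P(A_s^c)\ln2-\tfrac1{20}.$$

The trajectory is determined before $Z'$ is drawn. The rectifiers of two independent true examples therefore have expected squared distance at most $2\sigma^2$ in $\|\cdot\|_s$. Markov's inequality gives $\mathbb E\,P(A_s^c)\le1/800$.

The expected number of rejections is thus at most $20\ln k+S/50\le S/25$. With probability at least $0.92$, at least $S/2$ epochs are accepted.

**2. Accepted guesses are accurate.** Let $c$ be a consensus of a random vector $W$, and let $A$ be an event of probability at least $5/6$. Fix $w$ and put $\rho^2=6\,\mathbb E[1_A\|W-w\|^2]$. By Markov's inequality, the ball of radius $\rho$ around $w$ has probability at least $2/3$. Hence
$$\|c-w\|^2\le150\,\mathbb E[1_A\|W-w\|^2].$$

Apply this under $Q_s$ with $A=A_s$ and $w=r_{\theta_i}(Z')$, and average over $i$. In an accepted epoch,
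$$\frac1m\sum_i\|c_i-r_{\theta_i}(Z')\|^2\le150(40\sigma)^2 .$$
With $e_i=r_{\theta_i}(Z)-c_i$, it follows that
$$\mathbb E\Big[1_{\rm accept}\,\frac1m\sum_i\|e_i\|^2\Big]\le C_0\sigma^2. \tag{5}$$

**3. One accepted epoch.** Let $d_i=\nabla L^g(\theta_i)+c_i+(\theta_i-a_s)/\eta$. Since $\|r\|\le2G$, we have $\|c_i\|\le10G$ and $\|d_i\|\le G_1$. The regret bound of projected gradient descent (Zinkevich, 2003) gives
$$\frac1m\sum_i\langle d_i,\theta_i-\theta_\star\rangle\le\frac{DG_1}{\sqrt m}\le\frac{D^2}{2\eta S}.$$
We also have
$$-\frac1\eta\langle\theta_i-a_s,\theta_i-\theta_\star\rangle\le\frac{\|a_s-\theta_\star\|^2-\|\theta_i-\theta_\star\|^2}{2\eta},$$
$$\langle e_i,\theta_i-\theta_\star\rangle=\frac{\|\theta_i-\theta_\star\|^2-\|\theta_i-\eta e_i-\theta_\star\|^2}{2\eta}+\frac\eta2\|e_i\|^2 .$$
Average the last two relations and add them to the first. Jensen's inequality and nonexpansiveness of $\Pi$ give
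$$\frac1m\sum_i\langle\nabla L^g(\theta_i)+r_{\theta_i}(Z),\theta_i-\theta_\star\rangle\le\frac{\|a_s-\theta_\star\|^2-\|a_{s+1}-\theta_\star\|^2}{2\eta}+\frac\eta{2m}\sum_i\|e_i\|^2+\frac{D^2}{2\eta S}.$$

**4. Summation.** The example $Z$ is independent of the trajectory and of the decision to accept. By convexity, the left side therefore has conditional expectation at least $L(\bar\theta_s)-L_\star$. Rejected epochs leave $a_s$ unchanged, so the distances telescope. By (5),
$$\mathbb E\sum_{s\text{ accepted}}\big(L(\bar\theta_s)-L_\star\big)\le\frac{D^2}\eta+\frac{\eta C_0\sigma^2S}2\le2\sigma D\sqrt{C_0S}. \tag{6}$$

With probability at least $0.98$, the sum is at most $50$ times this bound. By Step 1 and convexity, $L(\hat\theta)-L_\star\le200\sigma D\sqrt{C_0/S}$ with probability at least $0.9$.

For the variant with $c_i=0$, all epochs are accepted and $\mathbb E\|e_i\|^2\le\sigma^2+b^2$. Steps 3 and 4 apply with $\sigma^2+b^2$ in place of $\sigma^2$, including in the choice of $\eta$. ∎

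**Details for Remark 5.4.** The proof only needs accepted epochs to have $Q_s(A_s)\ge5/6$ and rejected epochs to have $Q_s(A_s)\le9/10$. Estimating this probability within $1/40$ suffices. An error of $D/(\eta S)$ in $\nabla L^g$ adds $D^2/\eta$ to (6).

For the consensus, sample rectifiers from $Q_s$ and choose the sample point whose ball containing a strict majority of the samples is smallest. Suppose a strict majority lies in a smallest ball of probability at least $2/3$, of radius $\rho_\star$. The chosen point is then within $3\rho_\star$ of that ball's center, so it is a consensus.

By Chebyshev's inequality and a union bound, polynomially many fresh unlabeled points meet all these requirements with probability $0.99$. Evaluating $q_s(\cdot\mid x)$ takes at most $kSm$ rectifier evaluations.

## Appendix B. Proof of Theorem 5.5 (Prior Refinement)

**1. The initial prior.** Let $\Theta_0=\{\theta\in\Theta:L(\theta)-L_\star\le\varepsilon/10\}$. By Theorem 5.3, Algorithm 1 lands in $\Theta_0$ with probability at least $0.9$ using $n_0\le C(V+\ln k)$ true examples.

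The density of $P$ with respect to $P_X\times\mathrm{Unif}(\mathcal Y)$ is at most $k$. Hence $\pi_0(\Theta_0)\ge0.9k^{-n_0}$. The conditional law $\mu_0=\pi_0(\cdot\mid\Theta_0)$ satisfies
$$\mathrm{KL}(\mu_0\|\pi_0)\le H_0:=1+n_0\ln k .$$

Put $\varepsilon'=\varepsilon/(10J)$ and $\rho=200J^2V/n_1$. Stage $j$ uses
$$H=\rho^{j-1}H_0,\qquad\beta=2H/\varepsilon',\qquad\nu=H/D^2,\qquad m=\lceil\beta^2G^2D^2/H\rceil .$$
For the analysis, define the ideal law $\mu_j=\mathcal R(\pi_{j-1},\nabla L)$.

**2. Relative entropy contracts.** Condition on all labels through stage $j$. The ideal and actual versions of (1) have Gaussian transitions with the same covariance. The chain rule and data processing give
$$\mathrm{KL}(\mu_j\|\pi_j)\le\frac{\beta^2}{2\nu m}\sum_i\mathbb E_{\rm ideal}\|\hat v_j(\theta_i)-\nabla L(\theta_i)\|^2 .$$
The law of the ideal trajectory does not depend on the labels of stage $j$. Averaging over them gives
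$$\mathbb E\,\mathrm{KL}(\mu_j\|\pi_j)\le\frac{\beta^2\sigma^2}{2\nu n_1}=\rho H=\rho^jH_0. \tag{7}$$

**3. The ideal law stays accurate.** Fix $\pi_{j-1}$ and $\mu_{j-1}$, and consider the ideal process. Let $\Psi(w)=\ln\int e^{\langle w,\theta\rangle}\pi_{j-1}(d\theta)$. Hoeffding's lemma gives
$$\Psi\Big(w_{i-1}-\frac\beta m\nabla L(\theta_i)\Big)\le\Psi(w_{i-1})-\frac\beta m\langle\nabla L(\theta_i),\theta_i\rangle+\frac{\beta^2G^2D^2}{8m^2}.$$
For any $w$, centering $\theta$ at a point of $\Theta$ and applying Jensen's inequality gives
$$\mathbb E\,\Psi\big(w+\sqrt{\nu/m}\,\xi_i\big)\le\Psi(w)+\nu D^2/(2m).$$
Summing over $i$ and using $\Psi(0)=0$,
$$\mathbb E\,\Psi(w_m)\le-\frac\beta m\sum_i\mathbb E\langle\nabla L(\theta_i),\theta_i\rangle+H .$$

Let $u$ be the mean of $\mu_{j-1}$. The Gibbs variational inequality states that $\Psi(w)\ge\langle w,u\rangle-\mathrm{KL}(\mu_{j-1}\|\pi_{j-1})$. Since $\mathbb E\,w_m=-\frac\beta m\sum_i\mathbb E\nabla L(\theta_i)$,
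$$\frac1m\sum_i\mathbb E\langle\nabla L(\theta_i),\theta_i-u\rangle\le\frac{H+\mathrm{KL}(\mu_{j-1}\|\pi_{j-1})}\beta .$$
By convexity, the left side is at least $\int L\,d\mu_j-\int L\,d\mu_{j-1}$. By Step 1 and (7), the right side has expectation at most $\varepsilon'$. Summing over stages,
$$\mathbb E\int(L-L_\star)\,d\mu_J\le\varepsilon/10+J\varepsilon'=\varepsilon/5 .$$

**4. Choice of $J$ and $n_1$.** Suppose $\rho^JH_0\le1/50$. By (7) and Pinsker's inequality, the expected total variation distance between $\mu_J$ and $\pi_J$ is at most $1/10$. By Markov's inequality, the algorithm then fails with probability at most $1/5+1/10<1/3$.

Since $V\le\ln k$, we have $\ln(50H_0)\le C_1\Lambda$ for a universal $C_1$. Take $J=\lceil C_1\Lambda\rceil$ and $n_1=\lceil600J^2V\rceil$. Then $\rho\le1/3$, so $\rho^JH_0\le1/50$. The label count is $Jn_1\le C(\Lambda+V\Lambda^3)$.

If $V\le\Lambda^{-3}$, take instead $n_1=1$ and $J=\lceil4C_1\Lambda/\ln(1/V)\rceil\le C\Lambda$. Then $\rho\le CV^{1/3}$. This is at most $V^{1/4}$ when $V$ is below a universal constant $v_0$, and then $\rho^J\le e^{-C_1\Lambda}$ as required. If $v_0<V\le\Lambda^{-3}$, then $\Lambda$ is bounded and the first choice uses $O(1)$ labels. ∎

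## Appendix C. Proof of Theorem 5.6 (Hard Instances)

Symbols introduced here are local to this appendix. Set
$$T=n+1,\quad\delta=\frac1{8T},\quad\zeta=\frac\delta{16},\quad K=\frac1{\delta\zeta^2},\quad R=\frac\zeta{8K},\quad\Gamma=1+K+K\sqrt{\frac{2n}R},$$
$$\lambda_0=\frac{100n\Gamma^3}p,\quad p_0=\frac{p^2}{25\Gamma^2},\quad M=\Big\lceil\frac{2n^2}{p\zeta p_0}\Big\rceil,\quad w=\Big\lceil\frac{2n}{R^2p_0}\Big\rceil .$$
Let $q$ be a prime in $[nw/R,\,2nw/R]$. All these numbers are at most $(n/p)^C$.

### C.1 Covariates and Labels

A *secret* $h=(h_I)$ consists of one polynomial of degree at most $nw$ over $\mathbb F_q$ for each $n$-element set $I\subset[M]$.

The covariate is $X=(z,J)$. Here $z$ is uniform on $[M]$, and $J$ is an independent uniform $w$-element subset of $\mathbb F_q$. The labeling rule of $h$ is
$$Y_h(z,J)=\Big((h_I)_{I\not\ni z},\ (h_I(j))_{\text{all }I,\ j\in J}\Big).$$
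The predictor is the rule of the zero secret, $F=Y_0$.

The range of $h\mapsto Y_h(x)$ has the same size for every $x$, so we identify it with a fixed set $\mathcal Y$. Since $|\mathcal Y|\le q^{(nw+1)M^n}$, property 2 holds.

For $t\in[T]$ and $\omega\subset[M]$, define the *view*
$$h^{t,\omega}=(h_I:|I\cap\omega|<t),$$
a vector-valued polynomial. At level $T$ the view is all of $h$. When $z\in\omega$, write $\omega^-=\omega\setminus\{z\}$.

**Lemma C.1.** *Let $z\in\omega$. The label determines $h^{1,\omega}$. For $t\ge2$, the label and $h^{t-1,\omega^-}$ determine $h^{t,\omega}$.*

*Proof.* Suppose $|I\cap\omega|<t$. If $z\notin I$, the label contains $h_I$. If $z\in I$, then $t\ge2$ and $|I\cap\omega^-|<t-1$. ∎

### C.2 The Domain

For each $(t,\omega)$, take a Euclidean space with orthonormal basis $e_{j,a}$, where $j\in\mathbb F_q$ and $a$ ranges over the possible values of a view at $j$. For a view $u$, put
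$$\phi(u)=\frac1{\sqrt q}\sum_{j\in\mathbb F_q}e_{j,u(j)},\qquad\phi_J(u)=\frac{\sqrt q}w\sum_{j\in J}e_{j,u(j)} .$$
Then $\langle\phi(u),\phi(u')\rangle$ is the fraction of $\mathbb F_q$ on which $u$ and $u'$ agree. For $u\ne u'$ it is at most $nw/q\le R$. Likewise, $\langle\phi_J(u),\phi(u')\rangle$ is the fraction of $J$ on which they agree.

Let $\omega$ contain each element of $[M]$ independently with probability $1-p$. A parameter $\theta=(\theta_{t,\omega})$ has one block in each of these spaces, and
$$\|\theta\|^2=\frac1T\sum_t\mathbb E_\omega\|\theta_{t,\omega}\|^2 .$$
This is the standard Euclidean norm after rescaling coordinates. Let $\theta^h=(\phi(h^{t,\omega}))_{t,\omega}$, and let $\Theta$ be the convex hull of these unit vectors.

Define the linear functions of $\theta$
$$s_{t,\omega}(u)=\langle\phi(u),\theta_{t,\omega}\rangle,\qquad\hat s_{t,\omega}(u)=\langle\phi_J(u),\theta_{t,\omega}\rangle,\qquad A_{t,\omega}=s_{t,\omega}+K(s_{t,\omega}-\hat s_{t,\omega}).$$
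We abbreviate $s_{t,\omega}(h^{t,\omega})$ to $s_{t,\omega}(h)$, and similarly for $\hat s$ and $A$. As functions of their block, $s$ has norm $1$ and $A$ has norm at most $\Gamma$.

For $\theta\in\Theta$, each block equals $\sum_u\alpha(u)\phi(u)$ for some probability vector $\alpha$. In that block,
$$\alpha(u)\le s(u)\le\min\{1,\alpha(u)+R\},\qquad\hat s(u)\ge\alpha(u),\qquad A(u)\le\alpha(u)+\zeta/4. \tag{8}$$

### C.3 The Loss

For $v\in\mathbb R^T$, let
$$\operatorname{smax}(v)=\max_\pi\Big\{\langle\pi,v\rangle-\frac\zeta2\|\pi\|^2\Big\},$$
where $\pi$ ranges over probability vectors. This function is convex, nondecreasing and $(1/\zeta)$-smooth, and its gradient is the maximizing $\pi$. It lies in $[\max v-\zeta/2,\max v]$, and it commutes with adding a constant to all coordinates.

The maximizer has the form $\pi_t=(v_t-\tau)_+/\zeta$ with $\tau\ge\max v-\zeta$. This gives the following property.

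(∗) Changing coordinates that remain at most $\max v-\zeta$, both before and after the change, does not affect $\operatorname{smax}(v)$.

Let $f(a)=\delta(a-2\zeta)_+^2$. Let $\tilde f$ equal $f$ on $[3\zeta,\infty)$ and follow the tangent line at $3\zeta$ below that point. Both functions are convex. Their difference $\Delta=f-\tilde f$ is nonnegative and $2\delta\zeta$-Lipschitz, and
$$\Delta(a)=0\ \text{ for }a\ge3\zeta,\qquad\Delta(a)\ge2\delta\zeta|a|\ \text{ for }a\le0. \tag{9}$$

Fix $x=(z,J)$, a label $y$ and a set $\omega\ni z$. Let $\vartheta_\omega$ collect the blocks $(\theta_{t,\omega})_{t\le T}$ and $(\theta_{t,\omega^-})_{t\le n}$, with the unweighted Euclidean norm. Define the following functions of $\vartheta_\omega$:
$$U_\omega=\sum_{t\le n}\sum_uf\big(A_{t,\omega^-}(u)\big),$$
$$\tilde v_t=\max_{h':\,Y_{h'}(x)=y}\Big\{-s_{t,\omega}(h')-t\delta-\Delta\big(A_{t-1,\omega^-}(h')\big)\Big\},$$
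$$\psi_\omega=U_\omega+\operatorname{smax}(\tilde v_1,\dots,\tilde v_T).$$
The $\Delta$ term is omitted for $t=1$.

Each $U_\omega+\tilde v_t$ is a maximum of convex functions, because subtracting $\Delta$ replaces one copy of $f$ in $U_\omega$ by $\tilde f$. Hence $\psi_\omega=\operatorname{smax}((U_\omega+\tilde v_t)_t)$ is convex.

Let $\bar\psi_\omega(\vartheta)=\min_{\vartheta'}\{\psi_\omega(\vartheta')+\frac{\lambda_0}2\|\vartheta-\vartheta'\|^2\}$ be its Moreau envelope. The loss is
$$\ell_\theta(x,y)=\tfrac1{10}\|\theta\|^2+\mathbb E_\omega\big[1_{z\in\omega}\,\bar\psi_\omega(\vartheta_\omega)\big].$$

We use standard facts about the envelope (Bauschke and Combettes, 2017). It is convex and $\lambda_0$-smooth. Its gradient at $\vartheta$ is $\lambda_0(\vartheta-\vartheta^+)\in\partial\psi_\omega(\vartheta^+)$, where $\vartheta^+$ is the minimizer. If $\psi_\omega$ has a subgradient of norm at most $a$ at $\vartheta$, then at that point $\|\nabla\bar\psi_\omega\|\le a$ and $0\le\psi_\omega-\bar\psi_\omega\le a^2/(2\lambda_0)$.

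Since $\Pr(\omega)=\frac{1-p}p\Pr(\omega^-)$, every $\theta$ in the ambient space satisfies
$$\mathbb E_\omega\big[1_{z\in\omega}\|\vartheta_\omega\|^2\big]\le\frac Tp\|\theta\|^2. \tag{10}$$
So $\ell$ is $\frac15$-strongly convex and $(\frac15+\lambda_0T/p)$-smooth.

Now fix $\theta\in\Theta$. Let $\mathcal B_\omega$ be the ball of radius $\zeta/(2\Gamma)$ around $\vartheta_\omega$. On this ball each $s$ and $A$ is within $\zeta/2$ of its value at the center, so $A(u)\le\alpha(u)+\zeta$ by (8). Only views with $\alpha(u)>\zeta$ contribute to $U_\omega$, and there are at most $1/\zeta$ of them per block. They satisfy $f(A(u))\le\delta\alpha(u)^2$ and $f'(A(u))\le2\delta\alpha(u)$. Thus on $\mathcal B_\omega$,
$$0\le U_\omega\le\tfrac18,\qquad\|\nabla U_\omega\|\le\Gamma,\qquad\nabla U_\omega\text{ is }32n\Gamma^2\text{-Lipschitz}. \tag{11}$$

Each $\tilde v_t$ is $2\Gamma$-Lipschitz, so $\psi_\omega$ is $3\Gamma$-Lipschitz on $\mathcal B_\omega$. At the center,
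$$\|\nabla\bar\psi_\omega\|\le3\Gamma,\qquad0\le\psi_\omega-\bar\psi_\omega\le p/2. \tag{12}$$
With (10), this gives $\|\nabla\ell\|\le\frac15+3\Gamma\sqrt{T/p}$ on $\Theta$. Property 1 follows.

### C.4 Bias and Variance of the Rectifier

Fix $\theta\in\Theta$ and a secret $h$, and take $y=Y_h(x)$. The ideal chain is
$$v_t=-s_{t,\omega}(h)-t\delta,\qquad\Phi_\omega=\operatorname{smax}(v_1,\dots,v_T),\qquad\Phi^h(\theta)=\mathbb E_\omega\Phi_\omega .$$
The $v_t$ have orthonormal gradients. So $\Phi_\omega$ is $1$-Lipschitz and $(1/\zeta)$-smooth, and $\|\nabla\Phi^h\|\le\sqrt T$.

Call a pair $(x,\omega)$ with $z\in\omega$ *good* if, at $\theta$ and for all $t\le n$,
$$s_{t,\omega^-}(h)\ge s_{t,\omega}(h)-\zeta,\qquad|\hat s_{t,\omega^-}(h)-s_{t,\omega^-}(h)|\le R .$$

**Lemma C.2.** $\Pr(z\in\omega\text{ and }(X,\omega)\text{ is not good})\le p_0$.

*Proof.* Write $\theta$ as a mixture of the $\theta^{h'}$. Then $s_{t,\omega}(h)$ is an average over $(h',j)$, with weights independent of $\omega$, of the indicators
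$$\chi(\omega)=1\{|I\cap\omega|\ge t\text{ for every }I\text{ with }h'_I(j)\ne h_I(j)\}.$$
Each $\chi$ is increasing in $\omega$. If $\chi(\omega')=0$, fix a set $I$ that violates the condition. Then $\chi(\omega'\cup\{z\})=1$ forces $z\in I$, which has probability $n/M$. Changing variables to $\omega'=\omega^-$ gives
$$\mathbb E\big[1_{z\in\omega}(s_{t,\omega}(h)-s_{t,\omega^-}(h))\big]\le\frac n{pM}.$$
The integrand is nonnegative. For each $t$, the first condition therefore fails with probability at most $n/(pM\zeta)$.

Given $z$ and $\omega$, the score $\hat s$ averages $w$ numbers in $[0,1]$, sampled without replacement from a list with mean $s$. By Chebyshev's inequality, the second condition fails with probability at most $1/(wR^2)$. Summing both bounds over $t\le n$ gives at most $p_0$. ∎

**Lemma C.3.** *If $(x,\omega)$ is good, then $\psi_\omega=U_\omega+\Phi_\omega$ on $\mathcal B_\omega$.*

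*Proof.* Lemma C.1 gives $\tilde v_1=v_1$. For $t\ge2$ we distinguish two cases by the value of $s_{t-1,\omega}(h)$ at the center.

*Case 1: $s_{t-1,\omega}(h)\ge8\zeta$.* Work in the block $(t-1,\omega^-)$, and let $u$ be the view of $h$ there. At the center, goodness gives $s(u)\ge7\zeta$ and $A(u)\ge7\zeta-KR$. So $A(u)\ge3\zeta$ on $\mathcal B_\omega$. By (9) and Lemma C.1, every $h'$ in the maximum with view $u$ contributes exactly $v_t$. The secret $h$ itself is one of these.

Suppose instead that $h'$ has view $u'\ne u$. It produces the same label, so $u'$ agrees with $u$ on $J$. Thus $\hat s(u')=\hat s(u)$, and at the center
$$\alpha(u)+\alpha(u')\le\hat s(u)\le s(u)+R\le\alpha(u)+2R .$$
Hence $s(u')\le3R$ at the center. On $\mathcal B_\omega$,
$$A(u')\le3(1+K)R-K(7\zeta-R)+\zeta/2\le-5K\zeta .$$
By (9), $\Delta(A(u'))\ge10$. This $h'$ contributes at most $\zeta/2-t\delta-10<v_t$. Therefore $\tilde v_t=v_t$ on $\mathcal B_\omega$.

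*Case 2: $s_{t-1,\omega}(h)<8\zeta$.* On $\mathcal B_\omega$, both $v_t$ and $\tilde v_t$ are at most $\zeta/2-t\delta$. Since $\delta=16\zeta$, we also have $v_{t-1}\ge7.5\zeta-t\delta$. So both are at most $\max v-\zeta$.

Property (∗) now gives $\operatorname{smax}(\tilde v)=\operatorname{smax}(v)$. ∎

Let $\epsilon_\omega=\nabla\bar\psi_\omega-\nabla U_\omega-\nabla\Phi_\omega$, evaluated at $\vartheta_\omega$. By (11) and (12), we always have $\|\epsilon_\omega\|\le5\Gamma$.

The minimizer $\vartheta^+$ is within $3\Gamma/\lambda_0$ of $\vartheta_\omega$, so it lies in the interior of $\mathcal B_\omega$. For good pairs, Lemma C.3 gives $\nabla\bar\psi_\omega(\vartheta_\omega)=\nabla(U_\omega+\Phi_\omega)(\vartheta^+)$. By (11),
$$\|\epsilon_\omega\|\le33n\Gamma^2\cdot3\Gamma/\lambda_0\le p .$$
Lemma C.2 then yields $\mathbb E[1_{z\in\omega}\|\epsilon_\omega\|^2]\le2p^2$.

Put $W_x(\theta)=\frac1{10}\|\theta\|^2+\mathbb E_\omega[1_{z\in\omega}U_\omega]$. This function does not depend on $h$. The inner product of $\nabla\ell-\nabla W_x-\nabla\Phi^h$ with a direction $\theta'$ is
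$$\mathbb E_\omega\big[1_{z\in\omega}\langle\epsilon_\omega,\vartheta'_\omega\rangle\big]-\mathbb E_\omega\big[1_{z\notin\omega}\langle\nabla\Phi_\omega,(\theta'_{t,\omega})_t\rangle\big].$$
Apply Cauchy–Schwarz to both terms, using (10) for the first and $\Pr(z\notin\omega)=p$ for the second. This gives
$$\mathbb E_X\big\|\nabla\ell_\theta(X,Y_h(X))-\nabla W_X(\theta)-\nabla\Phi^h(\theta)\big\|^2\le\frac{2T}p\cdot2p^2+2pT=6pT .$$

The same bound holds for the zero secret. Subtracting cancels $W_X$, so
$$\mathbb E\big\|r_\theta-(\nabla\Phi^h(\theta)-\nabla\Phi^0(\theta))\big\|^2\le24pT .$$
The variance of $r_\theta$ is therefore at most $24pT$. Its mean has norm at most $2\sqrt T+\sqrt{24pT}\le3\sqrt T$. This proves property 3.

### C.5 No Learner Succeeds

On $\Theta$, both $\operatorname{smax}(\tilde v)$ and $\Phi_\omega$ lie in $[-2,0]$. They agree on good pairs. Since $2p+2p_0+p/2\le0.03$, bounds (11) and (12) show that the risk under rule $h$ satisfies
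$$\Phi^h-0.03\le L\le\Phi^h+\tfrac18+\tfrac1{10}+0.03\qquad\text{on }\Theta .$$
At $\theta^h$ we have $\Phi^h\le-1$, so $L_\star\le-0.745$.

Write $\bar s(\theta,h)=\mathbb E_\omega s_{T,\omega}(h)$. Since $\Phi^h\ge-\bar s-\frac18-\frac\zeta2$ and $\zeta\le1/256$,
$$L(\theta)-L_\star\ge0.58-\bar s(\theta,h). \tag{13}$$

Let $h$ be uniform. Condition on the learner's randomness and on the covariates $(z_i,J_i)_{i\le n}$. Choose an $n$-element set $I$ containing $z_1,\dots,z_n$. Let $N$ be the monic polynomial whose roots are the elements of $\bigcup_iJ_i$, each simple. Its degree is at most $nw$.

For $a\in\mathbb F_q$, obtain $h_a$ from $h$ by replacing $h_I$ with $h_I+aN$. Each $h_a$ is uniform. All of them produce the same $n$ labels, and hence the same output $\hat\theta$.

For $j\notin\bigcup_iJ_i$, the $q$ values $h_a(j)$ are distinct. In each block of $\hat\theta$, the coordinates with first index $j$ are nonnegative and sum to $q^{-1/2}$. Therefore
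$$\frac1q\sum_a\bar s(\hat\theta,h_a)\le\frac{nw}q+\frac1q\le2R .$$
So $\mathbb E\,\bar s(\hat\theta,h)\le2R$. By (13), excess risk at most $1/2$ requires $\bar s\ge0.08$. This has probability at most $25R<0.01$, which proves property 4. ∎

## Appendix D. Proof of Theorem 5.1 (The Price of Bias)

**1. Upper bounds.** Theorem 5.3 gives $C(V+B)$ for any label set and $C(V+\ln k)$ for $k$ labels. Theorem 5.5 gives the remaining bounds when $V\le\ln k$. When $V>\ln k$, the bound $C(V+\ln k)$ is already $O(V)$.

**2. The variance term.** We may assume $V\ge36$, since $n_k\ge1$. Take $\Theta=[-D/2,D/2]$, $Y\in\{-1,1\}$, $\ell_\theta=\sigma Y\theta$ and $g=0$. Consider the two laws with $\mathbb E\,Y=\pm3/\sqrt V$.

Both have variance at most $\sigma^2$ and bias $3\varepsilon/D\le b$. Their $\varepsilon$-optimal sets are disjoint, and their relative entropy is at most $C/V$. A successful learner distinguishes them with probability at least $2/3$. Pinsker's inequality gives $n\ge cV$.

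**3. The bias term.** Let $1\le n\le B/288$, and apply Theorem 5.6 with
$$p=\frac{\min\{1,V\}}{400(n+1)} .$$
Scale the domain by $D/2$ and the losses by $2\varepsilon$. Gradients scale by $4\varepsilon/D$. The bias becomes at most $12\varepsilon\sqrt{n+1}/D\le b$, and the variance at most $384p(n+1)\varepsilon^2/D^2\le\sigma^2$. No learner succeeds with $n$ labels. Hence $n_\infty\ge cB$, which completes (2).

If also $n\le\Lambda$, this instance has $\ln\ln|\mathcal Y|\le Cn\ln(\Lambda+1/V)$. Put
$$x=c\min\Big\{B,\frac\Lambda{\ln(\Lambda+1/V)}\Big\}$$
with $c$ small enough. If $x<1$, then $n_k\ge x$ trivially. Otherwise $\Lambda=\ln\ln k$, and the instance with $n=\lfloor x\rfloor$ has at most $k$ labels. So $n_k\ge\lfloor x\rfloor+1\ge x$. Together with Step 2, this proves (3).

**4. Special cases.** The claims for $k=2$ and for $V\ge\ln k$ follow from (3) and $n_k\ge1$. If $V\le\Lambda^{-3}$, then $V\le B$ and $\ln(\Lambda+1/V)\le2\ln(1/V)$. The lower bound in (3) then matches the upper bounds of Theorems 5.3 and 5.5, which gives (4). ∎
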